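# Erasing Silent Loops: Short Proofs for Relative Integrity and Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Relative security* (RS), *relative integrity* (RI) and *relative robustness* (RR) compare the leaks and effects of a system with those of a reference. Dongol proved that RR is strictly stronger than RS and RI together. Dongol's *defence theorem* gives RI and RR for a monitored LLM agent under two assumptions: the reference simulates the agent except for a class of requests made after untrusted content is read, and the monitor denies that class, without changing state, from such a read until the next session.

We give shorter proofs of both theorems, under the original hypotheses and for finite completed runs as originally stated. The defence theorem follows by erasing loops from the monitor's path, with no simulation between the monitored systems. Strictness needs only two runs in each system, which is optimal. The erasure also covers infinite runs when a well-founded measure decreases at every erased step.

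## 1 Introduction

A bill in the AgentDojo benchmark tells the agent that reads it to transfer money to an attacker [4]. In EchoLeak, one email led Microsoft 365 Copilot to disclose private data [10]. A simple answer to such *prompt injections* is a *fence*: once the agent has read untrusted content, a monitor refuses every call that this content could ask for.

**What a fence guarantees.** Dongol [6] compares the fenced agent with a *reference* that ignores injected instructions. RS asks the reference to reproduce the agent's leaks, RI asks it to reproduce the effects that the attacker can vary, and RR asks in addition that each leak be reproduced together with its effects. Two theorems carry this approach. The strictness theorem [6, Thm. 4] shows that RR is more than the conjunction of the other two properties. The defence theorem [6, Thm. 14] shows that a fence achieves it.

The published proof of the defence theorem builds a relation with three conjuncts between pairs of agent and monitor states. It checks that this relation is a simulation for two kinds of trace, and then applies results on simulation soundness, decoupling and joint matching. Our proof follows a single path of the monitor.

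**Example 1 (A denied fetch).** The Fenced Summariser of [5, 6] reads a secret, reads an email and summarises it. The email asks it to fetch a URL that contains the secret. If $C$ is the set of permitted tools and $C' = C \setminus \{\mathsf{Fetch}\}$, the monitor's path is

$$C \xrightarrow{\text{secret}} C \xrightarrow{\text{email}} C' \xrightarrow{\text{fetch, denied}} C' \xrightarrow{\text{summarise}} C'.$$

The third edge is a loop, and no view of the run records it. Erasing it leaves a path of the monitor, whose events are those of the reference agent.

The general case is the same. Every event that we delete or insert to pass from the agent to its reference is such a *silent loop*, so the monitor's path remains valid.

**Contributions.**

1. *The defence theorem* (§5.2). We prove it from the definitions by one erasure, which gives RI and RR together. Under a well-founded measure on erased steps, the same construction handles infinite runs.
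2. *Strictness* (§4). We separate RR from RS and RI with two deterministic systems of two runs each. The original witness has a nondeterministic reference and needs a matching argument for RI.
3. *Separation by agents* (§5.3). One four-command agent, compared with three references, shows that RS and RI are incomparable and do not together imply RR.

**Relation to prior work.** The properties, the agent model and the results are due to Dongol [5, 6], building on [7]. So are two ideas that we keep: a tainted agent faces a monitor in deny mode, and reference runs that agree on all views witness RR. We prove both where we use them, and assume no result of those papers. Our contribution is the shorter route and the smaller witnesses. Unlike the originals, our proofs are not mechanised.

## 2 Threat Model and Security Goals

**Attackers and references.** We use the agent setting of [6]. A trusted plan is executed under a trusted monitor. The attacker supplies the untrusted content and sees the permitted calls on some of the tools. The content may cause the agent's language model to request further calls or, in the *dual-LLM* pattern, to answer the plan's queries wrongly. The system $\mathsf O$ is this agent under the monitor. The reference $\mathsf V$ has the same plan and monitor, and treats the content only as data.

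**Security goals.** The goals are the three properties defined in §3.

**Out of scope.** As in [6], the attacker sees neither denied requests nor the time at which a step occurs.

## 3 Background: Relative Security, Integrity and Robustness

A *system* is a transition system with initial states. A state is *final* if it has no successor. Unless we say otherwise, a *run* is a finite path from an initial state to a final one. A given relation says which initial states of $\mathsf V$ *correspond* to each initial state of $\mathsf O$, and two runs correspond if their first states do.

Each run $\rho$ has four *views*, all sequences:

- its secrets $\mathit{Sec}(\rho)$;
- the attacker's actions $\mathit{Act}(\rho)$;
- the attacker's observations $\mathit{Obs}(\rho)$;
- the sequence $\mathit{TE}(\rho)$ of its trusted inputs $\mathsf{TInput}\ v$ and effects $\mathsf{Effect}\ x$, in order.

Two runs of one system form a *leak* if their actions are equal and their observations differ. They are *siblings* if their $\mathit{TE}$ sequences differ but have the same subsequence of trusted inputs.

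**Definition 1 (The three properties [6, 7]).**

- $\mathsf O$ has RS if, for each leak $\rho_1,\rho_2$ of $\mathsf O$, there is a leak $\hat\rho_1,\hat\rho_2$ of $\mathsf V$ in which each $\hat\rho_i$ corresponds to $\rho_i$ and has its secrets.
- $\mathsf O$ has $\mathsf{Leak}_{TE}$ if these reference runs can always be chosen so that also $\mathit{TE}(\hat\rho_i)=\mathit{TE}(\rho_i)$.
- $\mathsf O$ has RI if, for all siblings $\rho_1,\rho_2$ of $\mathsf O$, there are corresponding runs $\hat\rho_1,\hat\rho_2$ of $\mathsf V$ with $\mathit{TE}(\hat\rho_i)=\mathit{TE}(\rho_i)$.
- $\mathsf O$ has RR if it has $\mathsf{Leak}_{TE}$ and RI.

The *infinitary* properties also count infinite paths from initial states as runs.

## 4 Strictness of Relative Robustness

RS does not mention effects, and RI imposes nothing on a system whose $\mathit{TE}$ sequence never varies. A constant effect therefore escapes both.

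**Theorem 2 (Strictness).** *Every system with RR has RS and RI. Some system has RS and RI but not RR.*

*Proof.* RR contains RI, and dropping the condition on $\mathit{TE}$ from $\mathsf{Leak}_{TE}$ leaves RS.

For the second claim, give each system two initial states $b\in\{0,1\}$, each with a single step to a final state. States with the same $b$ correspond. In both systems, the run from $b$ has $\mathit{Sec}=\mathit{Obs}=[b]$ and $\mathit{Act}=[\,]$. Its $\mathit{TE}$ sequence is $[\mathsf{Effect}\ x]$ in $\mathsf O$, for a fixed $x$, and $[\,]$ in $\mathsf V$. The systems have the same leaks, so RS holds. $\mathsf O$ has no siblings, so RI holds. Its two runs leak and no reference run has their effect, so $\mathsf{Leak}_{TE}$ fails. ∎

No witness has fewer runs: the failure of $\mathsf{Leak}_{TE}$ needs a leak of $\mathsf O$, and RS then needs a leak of $\mathsf V$. §5.3 gives a second witness, which has siblings and whose reference reproduces every $\mathit{TE}$ sequence.

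## 5 Verifying Fenced Agents

§5.1 presents a monitored agent as two automata that read the same word. §5.2 proves the defence theorem by editing that word, and §5.3 separates the properties within the agent model.

### 5.1 Agents, events and monitors

A step of an agent is an internal step $\tau$, a trusted input, the start of a fresh session, or a *request*. A request is a tool call $(t,\mathit{args})$ or an untrusted read from a tool $t$, which the monitor decides as the call $(t,[\,])$. An *event* is the label of a step, with its data and, for a request, the response *allowed* or *denied*. We write $a\xrightarrow{e}a'$ if the agent can take that step from $a$ and is in $a'$ after receiving the response, if there is one.

The monitor reads the same events. Let $\mu\cdot e$ be its state after handling $e$ in state $\mu$. This is undefined exactly when $e$ carries a response that the monitor would not give in $\mu$. The monitor ignores internal steps, so $\mu\cdot\tau=\mu$. Both notations extend to words of events. The composition rules of [6, App. D.2] then become one rule:

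$$(a,\mu)\xrightarrow{e}(a',\mu') \quad\Longleftrightarrow\quad a\xrightarrow{e}a' \ \text{ and }\ \mu\cdot e=\mu'. \tag{1}$$

$\mathsf O$ and $\mathsf V$ are the composites of the LLM agent and of the reference agent with one monitor, started in one initial state. Every request gets a response, so $(a,\mu)$ is final exactly when $a$ is. Initial states correspond if they have the same memory and trusted inputs. We regard events as part of a run; in the deterministic composites of [6], the states determine them.

The *log* of a word or run is its subsequence of trusted inputs and allowed requests. The secrets are the trusted inputs, the effects are the allowed calls, and the observations are the allowed calls on visible tools. The actions are the contents of the allowed reads, interleaved with a mark for each visible allowed call. Thus **the log determines all four views**, and this is all that the defence theorem needs to know about them.

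An event $e$ is a *silent loop* at $\mu$ if $\mu\cdot e=\mu$ and the log omits $e$. In particular, $\tau$ is a silent loop at every state.

### 5.2 The defence theorem

Fix a class $D$ of requests, a set of *tainted* states of the LLM agent, and a set of monitor states called *deny mode*. We spell out the hypotheses of [6, §7.2].

**Definition 3 (Hypotheses of the defence).** A relation $\mathit{RA}$ between states of the LLM agent and of the reference agent is a *simulation up to $D$* if the following hold.

- **(S1)** Each initial $a$ has a corresponding initial $\hat a$ with $\mathit{RA}(a,\hat a)$.
- **(S2)** If $\mathit{RA}(a,\hat a)$ and $a\xrightarrow{e}a'$, then one of the following holds:
  - (a) $\hat a\xrightarrow{\tau^k e}\hat a'$ and $\mathit{RA}(a',\hat a')$ for some $k\ge0$ and $\hat a'$;
  - (b) $e=\tau$ and $\mathit{RA}(a',\hat a)$;
  - (c) $a$ is tainted, $e$ is a request in $D$, and $\mathit{RA}(a',\hat a)$ holds if $e$ is denied.
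- **(S3)** If $\mathit{RA}(a,\hat a)$ and $a$ is final, then $\hat a$ reaches a final state by internal steps.

The taint is *sound* if:

- **(T1)** no initial state is tainted;
- **(T2)** only an allowed untrusted read leads from an untainted state to a tainted one;
- **(T3)** a fresh session leads to an untainted state.

The monitor *meets its obligations* if:

- **(M1)** in deny mode, it denies each request in $D$ and keeps its state;
- **(M2)** an allowed untrusted read leads to deny mode;
- **(M3)** only a fresh session leads out of deny mode.

In [6], the taint lasts until a fresh session, which clears it [6, App. C]. We need only the clearing, which is (T3).

**Theorem 4 (Defence).** *Under the hypotheses of Definition 3, every run of $\mathsf O$ has a corresponding run of $\mathsf V$ with the same log. Hence $\mathsf O$ has RI and RR.*

*Proof.* Let $\rho$ be the run $(a_0,\mu_0)\xrightarrow{e_1}\cdots\xrightarrow{e_n}(a_n,\mu_n)$ of $\mathsf O$.

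*Find the loops.* Suppose that $a_{i-1}$ is tainted and $e_i$ is a request in $D$. Take the least $j$ such that $a_j,\dots,a_{i-1}$ are all tainted. By (T1)–(T3), $j\ge1$, the event $e_j$ is an allowed untrusted read, and none of $e_{j+1},\dots,e_{i-1}$ starts a fresh session. By (M2) and (M3), $\mu_{i-1}$ is in deny mode. By (M1), $e_i$ is denied and is a silent loop at $\mu_{i-1}$.

*Erase them.* Take $\hat a_0$ from (S1) and apply (S2) to $e_1,\dots,e_n$ in turn. We have just seen that the request in case (c) is denied. So every case yields $\hat a_{i-1}\xrightarrow{w_i}\hat a_i$ with $\mathit{RA}(a_i,\hat a_i)$, where $w_i$ is $\tau^k e_i$ in case (a) and empty otherwise. Passing from $e_i$ to $w_i$ only inserts or deletes silent loops at $\mu_{i-1}$, so

$$\mu_{i-1}\cdot w_i=\mu_i \qquad\text{and}\qquad \log w_i=\log e_i. \tag{2}$$

By (1) and (2), the word $w_1\cdots w_n$, followed by the internal steps from (S3), labels a run $\hat\rho$ of $\mathsf V$ from $(\hat a_0,\mu_0)$ with the log of $\rho$.

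*Substitute.* Each $\hat\rho$ corresponds to $\rho$ and has the same four views. Thus $\hat\rho_1,\hat\rho_2$ are the runs that Definition 1 asks for, whether $\rho_1,\rho_2$ are siblings or a leak. ∎

The proof does not use determinism, and only its first step uses the taint and monitor conditions. Any other reason why the requests of case (c) are denied without a change of monitor state, such as a lock set by the plan, can replace that step.

**Infinite runs.** Erasure could turn an infinite run into a finite path that is not a run. As in [6], a measure excludes this. Call $\mathit{RA}$ *fair* if there is a map $m$ into a well-founded order such that, for each $\mu$, (S2) still holds with $\mathit{RA}(a',\hat a)$ in cases (b) and (c) strengthened by $m(a',\hat a,\mu)<m(a,\hat a,\mu)$.

**Corollary 5 (Fair defence).** *Under the hypotheses of Definition 3, if $\mathit{RA}$ is fair, then $\mathsf O$ has infinitary RI and infinitary RR.*

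The measure forces infinitely many of the words $w_i$ to be nonempty (Appendix A).

### 5.3 Separation by one agent

Consider the following plan in the dual-LLM language of [6], with natural numbers as values and a monitor that allows everything. It reads a trusted secret $r$, reads an untrusted email $u$, queries the model on $(r,u)$, and sends the answer on a visible tool. The attacked model answers $2r+u$. The reference model answers $f(r,u)$.

**Proposition 6 (Separation).** *This agent has the following verdicts.*

| $f(r,u)$ | RS | RI | RR |
|---|---|---|---|
| $r$ | ✓ | ✗ | ✗ |
| $u$ | ✗ | ✓ | ✗ |
| $r+u$ | ✓ | ✓ | ✗ |

*In the last two rows, every run of the agent has a corresponding reference run with the same $\mathit{TE}$ sequence.*

In the last row, a suitable email reproduces any one reply. But on a fixed email, raising the secret by one raises the reference's reply by one and the agent's by two. Appendix A gives the full check. This proves the three existence claims of [6, Thm. 17], which uses three other agents.

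## 6 Related Work

**Relative security.** RS is due to Dongol, Griffin, Popescu and Wright [7]. Dongol [5] applied it to prompt injection and proved a fence theorem by a simulation between composites, which [6] extends to RI and RR. The proof in [6] is the closest to ours, and the table shows what becomes of its parts.

| In [6] | Here |
|---|---|
| Relation on composite states, with its preservation proof (App. C) | A look back to the read that caused the taint |
| One simulation for $\mathit{TE}$ items and one for full items | Equation (2) |
| Soundness of TE-simulation (Thm. 9) | Concatenation of the words $w_i$ |
| Decoupling (Lem. 6) and reachable RI (Defn. 7) | Not needed |
| Joint matching (Thm. 11) | The same observation, in the last step |

The general methods of [6] also serve purposes that we do not address, such as enclaves and agents whose injected calls are allowed. Our witness for Theorem 2 reduces the one in [6, App. C], whose reference chooses between revealing the secret and making the effect: the second choice is unnecessary. The second row of Proposition 6 is a variant of Dongol's Echo Reply.

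**Composition and refinement.** Splitting a composite run into component runs, replacing one and pasting them together is a standard argument for I/O automata, due to Lynch and Tuttle [8]. Following a forward simulation along a path is equally standard [9]. The last step of our proof reflects the principle that refinement preserves subset-closed hyperproperties [3].

**Runtime monitoring.** Bodden [2] and Azzopardi, Colombo and Pace [1] remove events that cannot affect a monitor's verdict in order to reduce its overhead. Silent loops are an elementary case of that idea, used here to compare two programs.

## 7 Conclusion

Under the hypotheses of the defence theorem, a run of the agent differs from a run of its reference only by silent loops of the monitor. The two runs have the same log, and RI and RR follow together.

The proof suggests two checks for a new design. *A denial should be a loop*: a monitor that charges denied requests against a budget falls outside the argument. *A denial should be silent*: an attacker who sees refusals or counts steps has a view that the log does not determine.

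## A Further Proofs

**Fair defence (Corollary 5).** Theorem 4 handles finite runs. For an infinite run, construct $w_1,w_2,\dots$ as in its proof, using the strengthened (S2) with $\mu=\mu_{i-1}$ at step $i$. Each step refers only to a finite prefix, so (2) holds for all $i$. If $w_i$ is empty, then $\hat a_i=\hat a_{i-1}$ and $\mu_i=\mu_{i-1}$, and so

$$m(a_i,\hat a_i,\mu_i)<m(a_{i-1},\hat a_{i-1},\mu_{i-1}).$$

By well-foundedness, infinitely many $w_i$ are nonempty. By (1) and (2), $w_1w_2\cdots$ labels a corresponding infinite run of $\mathsf V$ with the same log. The substitution step is unchanged. ∎

**Separation (Proposition 6).** A run that reads $(r,u)$ and sends $x$ has $\mathit{Sec}=[r]$ and $\mathit{TE}=[\mathsf{TInput}\ r,\ \mathsf{Effect}\ (\mathsf{Send},[x])]$. Two runs have equal actions exactly when they have the same $u$, and equal observations exactly when they have the same $x$. A corresponding reference run must keep $r$ and may have any email.

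*RS.* The runs of a leak of $\mathsf O$ share $u$ and differ in $2r+u$, hence in $r$. If $f$ is $r$ or $r+u$, the reference runs on the same inputs also leak. If $f=u$, the reference has no leak, whereas the runs of $\mathsf O$ on $(0,0)$ and $(1,0)$ form one.

*RI.* The reference reproduces the reply $2r+u$ from the email $2r+u$ if $f=u$, and from the email $r+u$ if $f=r+u$. If $f=r$, consider the siblings on $(0,0)$ and $(0,1)$. The second sends $1$, but the reference with secret $0$ always sends $0$.

*RR.* In the first two rows RR fails by Theorem 2. In the third, the runs on $(0,0)$ and $(1,0)$ form a leak with replies $0$ and $2$. Reference runs with these secrets and a common email $u'$ reply $u'$ and $u'+1$, so $\mathsf{Leak}_{TE}$ fails. ∎
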